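# Certifying Absent Edges is Sufficient for Optimal Discovery Regret in Causal Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a causal bandit with latent confounders, the causal graph determines which arms can be optimal. Elahi, Ghasemi and Kocaoglu showed that, under gap assumptions, these arms can be found without knowing the graph. Their discovery cost is at least linear in the number $n$ of variables, and it contributes order $\log^2T$ to their bound on the expected regret over $T$ rounds. Under the same gap assumptions, we reduce the dependence on $n$ to logarithmic and the dependence on $T$ to $\log T$. Our algorithm needs no degree bound as input. We also determine the regret price of the unknown graph. For in-degree $d$, domain size $K$, gaps $\epsilon,\gamma$ and positivity constant $\eta$, discovery adds asymptotically
$$O\Big(\frac{dK}{\epsilon^2}+\frac{d^2}{\eta\gamma^2}\Big)\log T$$
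to the regret, with no dependence on $n$. For small gaps, small $\eta$ and $K\ge34$, we prove a matching lower bound. It holds whether or not the learner tries to recover the graph. The upper bound uses the fact that a spurious edge cannot hide the best arm, so only the absence of edges has to be established with high confidence.

## 1 Introduction

In a causal bandit, the arms are interventions on a causal model (Lattimore et al., 2016). Much of the work on unknown graphs excludes confounding between the reward and its ancestors, so that it suffices to act on the parents of the reward (Lu et al., 2021; Konobeev et al., 2023; Malek et al., 2023). Without confounders, Shahverdikondori et al. (2026) show that even those parents need not be identified. If their number is known and interventions are unrestricted, the unknown graph costs only logarithmic factors in worst-case regret. With confounders, the learner must compare the arms on all *possibly optimal minimal intervention sets* (POMISs) of Lee and Bareinboim (2018). Recent work in this setting starts from a known graph (Elahi et al., 2026) or a known equivalence class (Park and Lee, 2026).

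The closest result to ours is Theorem 4 of Elahi, Ghasemi and Kocaoglu (2024), henceforth EGK. To our knowledge it is the best existing bound for their problem. Given a degree bound $d_{\max}$, they learn the POMISs with probability $1-2\delta$ and then run UCB. With $g=\min(\epsilon,\gamma)$, the discovery term in their bound is at least a constant times
$$\frac{Kn}{g^2}\log\frac{nK}{\delta}+d_{\max}^2\Big(\frac{K|\mathsf{An}(Y)|}{g^2}+\frac1{\eta\gamma^2}+\frac1{\eta^2}\Big)\log\frac{nK}{\delta}\,\log\frac4\delta. \tag{1}$$
They give no lower bound on this cost.

Several earlier ideas enter our arguments. Random intervention sets and the do-see test for confounders come from Kocaoglu et al. (2017). That paper and Addanki et al. (2020) count experiments, assuming exact tests. Acharya et al. (2018) and Sawarni et al. (2023) use random interventions to estimate many local distributions at once. Taking medians to suppress collisions is borrowed from sketching (Charikar et al., 2002). Choosing experiments to confirm a tentative hypothesis goes back to Chernoff (1959). Our lower bound uses the change-of-measure method of Lai and Robbins (1985).

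Our contributions are the following.

- We replace (1) by $O\big(d_{\max}^2(K/\epsilon^2+1/(\eta\gamma^2))\log(nK/\delta)\big)$, which is exponentially smaller as a function of $n$ (Theorem 1).
- We give a test that certifies that no directed edge has been missed, at a cost linear in the in-degree. It removes the need for $d_{\max}$ and lowers the discovery coefficient of $\log T$ to $O(dK/\epsilon^2+d^2/(\eta\gamma^2))$ (Theorem 2).
- We show that, for small gaps, this coefficient is optimal up to a universal constant (Theorem 3).

## 2 Preliminaries and Problem Setup

We use the model of EGK. An acyclic structural causal model has observed variables $V_1,\dots,V_n$ with values in $[K]$, $K\ge2$, and a reward $Y\in\{0,1\}$. Each observed variable is a function of its parents and of some exogenous variables. The exogenous variables are independent, and each enters at most two equations. The graph $\mathcal G$ has a directed edge from each parent to its child. It has a bidirected edge between any two variables that share an exogenous variable.

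An arm is a vector $a\in\mathcal A=([K]\cup\{*\})^n$. If $a_V=*$, the variable $V$ is *free*; otherwise it is set to $a_V$. The reward is always free. A pull of $a$ returns a fresh sample of all observed variables from the interventional law $P_a$. We write $a[X\gets x]$ for $a$ with its $X$-coordinate changed to $x$.

Let $\mu_a=P_a(Y=1)$ and $\Delta_a=\max_{a'}\mu_{a'}-\mu_a$. The expected regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{a_t}$. On a set $\mathcal B$ of arms that contains an optimal arm, UCB1 has expected regret at most
$$H_T(\mathcal B)=\sum_{a\in\mathcal B:\,\Delta_a>0}\Big(\frac{8\log T}{\Delta_a}+5\Delta_a\Big)$$
(Auer et al., 2002, Theorem 1).

Put $\mathbf A=\mathsf{An}(Y)\cup\{Y\}$ and $d=\max\{1,\max_{Z\in\mathbf A}|\mathsf{Pa}(Z)|\}$. Thus $d\le d_{\max}$, and $d$ ignores out-degrees and non-ancestors. The letters $C$ and $c_0$ denote positive universal constants.

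The next three assumptions are Assumptions 2–4 of EGK, written for arms. The parameters $\epsilon,\gamma,\eta\in(0,1)$ are known to the learner.

**Assumption 1.** Suppose $a$ leaves $X\ne Y$ and $Z\ne X$ free, and there is a directed path of free nodes from $X$ to $Z$. Then $|P_a(Z=z)-P_{a[X\gets x]}(Z=z)|>\epsilon$ for some $x,z$.

**Assumption 2.** Suppose $X\leftrightarrow Z$, with $X\neq Y$ and $Z\notin\mathsf{An}(X)$. Suppose $a$ leaves $X,Z$ free and sets all their other parents. Then there are $x,z$ with $P_a(X=x)>0$ and
$$|P_a(Z=z\mid X=x)-P_{a[X\gets x]}(Z=z)|>\gamma.$$

**Assumption 3.** Every probability $P_a(X=x)$ is either zero or at least $\eta$.

EGK state the first two as equivalences. The omitted directions hold in every model, since the differences vanish when the path or the confounder is absent. We do not assume their faithfulness condition (their Assumption 1).

## 3 Possibly Optimal Arms from a Supergraph

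Let $\mathcal H$ be an acyclic mixed graph containing $Y$. For a set $\mathbf W$ of non-reward nodes, $\mathcal H_{\overline{\mathbf W}}$ is obtained by deleting every edge with an arrowhead in $\mathbf W$.

**Definition 1 (Lee and Bareinboim, 2018).** Restrict $\mathcal H_{\overline{\mathbf W}}$ to $Y$ and its ancestors. The *territory* $\mathbf T_{\mathbf W}$ is the smallest set that contains $Y$ and is closed under children and bidirected neighbours in this graph. Its *border* is $\mathbf I_{\mathbf W}=\mathsf{Pa}(\mathbf T_{\mathbf W})\setminus\mathbf T_{\mathbf W}$.

Lee and Bareinboim prove that the POMISs are exactly these borders. Let $\mathcal A(\mathcal H)$ be the set of arms that intervene on exactly one border. The true POMIS arms are $\mathcal A^*=\mathcal A(\mathcal G[\mathbf A])$.

**Lemma 1.** If $\mathcal H$ contains $\mathcal G[\mathbf A]$, then $\mathcal A(\mathcal H)$ contains an optimal arm.

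This is their dominance argument, and we repeat its proof in the supplement. It shows that the two kinds of discovery error have different costs. Missing an edge can cause linear regret, whereas adding one leaves the regret logarithmic.

We do not use the characterization of necessary confounders in Theorem 1 of EGK, which is too strong as stated. Take $Z\to X\to Y$ with $Z\leftrightarrow X\leftrightarrow Y$. Its POMISs are $\emptyset,\{Z\},\{X\}$, both with and without $Z\leftrightarrow Y$.

**Definition 2.** An *$h$-candidate* is a DAG on a node set $\widehat{\mathbf A}\ni Y$ in which every node has a directed path to $Y$ and every parent set $\widehat{\mathsf{Pa}}(Z)$ has size at most $h$. It is *covering* if it contains the directed part of $\mathcal G[\mathbf A]$, and *exact* if it equals that part.

For $h\ge1$, a covering $h$-candidate can exist only if $h\ge d$.

## 4 Finite Sample Discovery and Certification

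Throughout this section, $h\ge1$, $\delta\le1/2$ and $\lambda=\log(nK/\delta)$.

### 4.1 Learning the Observable Graph

EGK vary one potential cause at a time, which produces the factors $n$ and $|\mathsf{An}(Y)|$ in (1). We vary a fraction of order $1/h$ of all variables in each experiment. Other perturbed parents may then distort an estimate arbitrarily. This happens in a minority of the experiments, so a median removes the distortion.

> **Algorithm 1: Learn$(h,\delta)$**
>
> 1. Set $p=1/(40h)$ and $J=\lceil 8Kp^{-2}\log(2n^2K^2/\delta)\rceil$.
> 2. Draw $J$ independent arms with independent coordinates. A coordinate is $*$ with probability $p$, each of $2,\dots,K$ with probability $p/K$, and $1$ otherwise. Pull each arm $\lceil32/\epsilon^2\rceil$ times.
> 3. For each $Z$, each $X\notin\{Z,Y\}$, each $s\in[K]\cup\{*\}$ and each $z$, consider the drawn arms with $a_X=s$ and $Z$ free. Let $\widehat f^{\,s}_{XZ}(z)$ be a median of their empirical frequencies of $Z=z$, or $0$ if there are none.
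> 4. Include $X\to Z$ if $|\widehat f^{\,x}_{XZ}(z)-\widehat f^{\,*}_{XZ}(z)|>\epsilon/2$ for some $x,z$. Return the subgraph on $Y$ and its ancestors.

**Lemma 2.** Algorithm 1 uses at most $Ch^2K\lambda/\epsilon^2$ samples. If $h\ge d$, it returns the exact candidate with probability at least $1-\delta$.

### 4.2 Certifying the Absent Edges

Once a candidate is available, we can disconnect a random set of nodes by fixing their proposed children. If the candidate is exact, nothing done to that set can affect the remaining nodes. Each node is monitored with constant probability, which saves a factor $h$ over Algorithm 1.

A *trial* $\omega=(\mathbf S,a,a')$ is drawn as follows. Put each non-reward variable in $\mathbf S$ independently with probability $1/(4h)$. The *monitored* nodes are
$$\mathbf F_\omega=\{Z\in\widehat{\mathbf A}\setminus\mathbf S:\ \widehat{\mathsf{Pa}}(Z)\cap\mathbf S=\emptyset\}.$$
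Both arms leave $\mathbf F_\omega$ free and set all non-reward variables outside $\mathbf S\cup\mathbf F_\omega$ to $1$. Their coordinates on $\mathbf S$ are independent and uniform on $[K]\cup\{*\}$. Write
$$D_{\omega,Z}=\max_z|P_a(Z=z)-P_{a'}(Z=z)|,$$
and let $\widehat D_{\omega,Z}$ be its empirical version.

An *absent pair* is a pair $(X,Z)$ with $Z\in\widehat{\mathbf A}$ and $X\notin\widehat{\mathsf{Pa}}(Z)\cup\{Z,Y\}$. For such a pair, the event $E_{XZ}=\{X\in\mathbf S,\ Z\in\mathbf F_\omega\}$ has the known probability
$$\pi_{XZ}=\frac1{4h}\Big(1-\frac1{4h}\Big)^{|\widehat{\mathsf{Pa}}(Z)|+1}\ge\frac1{8h}.$$

**Lemma 3.** If an $h$-candidate is exact, then $D_{\omega,Z}=0$ whenever $Z\in\mathbf F_\omega$. If it is not covering, then some absent pair satisfies
$$\Pr(D_{\omega,Z}>\epsilon/2\mid E_{XZ})\ge\frac1{K+1}.$$

There are $M=(1+(K+1)^2)^n$ possible trials. Let $w_\omega$ be their probabilities, and put $M'=M\log(1+4K)$.

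> **Algorithm 2: Certify(candidate, $h,\delta$)**
>
> Run whichever of the following tests uses fewer samples. Accept unless it rejects.
>
> *Sampled test.* Draw $J=\lceil192hK\log(n^2/\delta)\rceil$ independent trials. Pull each arm of each trial $\lceil32\epsilon^{-2}\log(32K^2)\rceil$ times. Reject if, for some absent pair, at least $J\pi_{XZ}/(4K)$ trials satisfy both $E_{XZ}$ and $\widehat D_{\omega,Z}>\epsilon/4$.
>
> *Exhaustive test.* Set $\theta=4M'+4\log((n+1)/\delta)$ and $N=128h(K+1)\theta/\epsilon^2$. Pull each arm of every possible trial $n_\omega=\lceil Nw_\omega\rceil$ times. Reject if $\sum_{\omega:Z\in\mathbf F_\omega}n_\omega\widehat D_{\omega,Z}^2>\theta$ for some $Z$.

The exhaustive test serves only to remove a factor $\log K$ as $\delta\to0$. Define
$$\psi(\lambda)=\min\{\lambda\log K,\ \lambda+M'\}.$$

**Lemma 4.** Given an $h$-candidate, Algorithm 2 uses at most $ChK\psi(\lambda)/\epsilon^2$ samples. It accepts an exact candidate with probability at least $1-\delta$. It rejects a candidate that is not covering with probability at least $1-\delta$, whatever the true in-degree is.

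### 4.3 Learning the Latent Confounders

With a covering candidate, we can recognize the samples in which all relevant parents were fixed. Below, $(X,Z)$ ranges over pairs with $X$ before $Z$ in a fixed topological order of the candidate. Every sample uses a new arm with independent coordinates.

> **Algorithm 3: Latents(candidate, $h,\delta$)**
>
> 1. Set $p=1/(8h)$, $k=\lceil8\gamma^{-2}\log(6n^2K^2/\delta)\rceil$ and $N=\lceil4k/(\eta p^2)\rceil$.
> 2. Take $N$ samples, leaving each variable free with probability $p$ and otherwise setting it to $1$. Let $L_X$ be the set of values shown by $X$ while it was free and $\widehat{\mathsf{Pa}}(X)$ was set to $1$. Use $L_X=\{1\}$ if this set is empty or $X\notin\widehat{\mathbf A}$. A sample is *usable* for $(X,x,Z)$ if $X,Z$ are free, all their other candidate parents are set to $1$, and $X=x$.
> 3. Take $N$ more samples. Each variable $X$ is free with probability $p$, set to a uniform element of $L_X$ with probability $p$, and otherwise set to $1$. A sample is usable for $(X,x,Z)$ if $X$ is set to $x$, $Z$ is free, and $\widehat{\mathsf{Pa}}(Z)\setminus\{X\}$ is set to $1$.
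> 4. For each of steps 2 and 3, estimate the law of $Z$ from the first $k$ usable samples, if they exist. Add $X\leftrightarrow Z$ if, for some $x\in L_X$, the two estimates differ by more than $\gamma/2$ at some value.

**Lemma 5.** Algorithm 3 uses at most $Ch^2\lambda/(\eta\gamma^2)$ samples. Given a covering $h$-candidate, it decides every pair within $\mathbf A$ correctly with probability at least $1-\delta$.

## 5 Algorithm and Regret Bounds for an Unknown Graph

We first state the direct counterpart of the regret theorem of EGK.

**Theorem 1.** Suppose Assumptions 1–3 hold, $\delta\le1/2$, and a bound $h\ge d$ is given. Run Algorithms 1 and 3, each with confidence parameter $\delta/2$, and then UCB1 on the POMIS arms of the result. With probability at least $1-\delta$, the true POMISs are found. Conditionally on exact recovery of $\mathcal G[\mathbf A]$, which has this probability, the expected regret is at most
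$$Ch^2\Big(\frac K{\epsilon^2}+\frac1{\eta\gamma^2}\Big)\log\frac{nK}\delta+H_T(\mathcal A^*).$$

This follows from Lemmas 2 and 5 by a union bound, since each discovery sample costs at most one unit of regret. The last phase is the same as in EGK; we quote its regret with the constants of UCB1.

The full algorithm takes no degree bound. It learns edges at a confidence level $\rho$, and reserves confidence $1/T$ for the steps that protect against missing edges. It stops whenever the horizon is reached.

> **Algorithm 4: Causal bandit with horizon $T\ge16$ and parameter $\rho\le1/16$**
>
> 1. For $i=0,1,2,\dots$, set $h=2^i$ and run Learn$(h,\rho)$. If the output is an $h$-candidate, run Certify with parameters $h$ and $2^{-i}/T$. Leave the loop at the first acceptance.
> 2. Run Latents on the accepted candidate with parameters $h$ and $1/T$, obtaining $\mathcal H$.
> 3. Run UCB1 on $\mathcal A(\mathcal H)$.

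**Theorem 2.** Suppose Assumptions 1–3 hold.

**(a)** With $\rho=1/T$, Algorithm 4 satisfies
$$R_T\le C\Big(\frac{dK(d+\log K)}{\epsilon^2}+\frac{d^2}{\eta\gamma^2}\Big)\log(nKT)+H_T(\mathcal A^*).$$

**(b)** With $\rho=\min\{1/16,1/\log T\}$, it satisfies
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le C\Big(\frac{dK}{\epsilon^2}+\frac{d^2}{\eta\gamma^2}\Big)+\sum_{a\in\mathcal A^*:\,\Delta_a>0}\frac8{\Delta_a}.$$

For comparison, setting $\delta=1/T$ in (1) gives a term of order $\log^2T$. Part (a) holds at every horizon, and $n$ affects its discovery term by at most a constant factor once $T\ge n$. Part (b) is asymptotic for each fixed model, and its lower-order terms can be exponential in $n$.

## 6 A Matching Lower Bound

A learner might hope to avoid discovery, or to carry it out while playing nearly optimal arms. The next theorem rules this out. Let $\mathfrak M$ be the class of models that satisfy Assumptions 1–3 with given $n,K,\epsilon,\gamma,\eta$ and have in-degree at most $d$.

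**Theorem 3.** Let $n\ge d\ge5$, $K\ge34$, $\eta\le1/256$ and $\epsilon,\gamma\le2^{-d-7}$. There is a model $\mathcal M_0\in\mathfrak M$ with the following properties.

1. Its POMIS arms satisfy $\sum_{a\in\mathcal A^*:\Delta_a>0}1/\Delta_a\le24(K+1)^d$.
2. Let $\beta<1$, and take any algorithm whose regret is $O(T^\beta)$ on each model in $\mathfrak M$. The algorithm may know $T$ and all parameters. On $\mathcal M_0$ it satisfies
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge c_0(1-\beta)\Big(\frac{dK}{\epsilon^2}+\frac{d^2}{\eta\gamma^2}\Big).$$

The bound in item 1 does not involve $\epsilon,\gamma,\eta$. A learner that knows the graph therefore keeps a bounded coefficient as these parameters shrink. The growth in item 2 is due to the unknown graph, and it matches Theorem 2(b) in all five parameters.

For larger gaps, the theorem still applies with $d$ replaced by $\min\{d,\lfloor\log_2(1/\max(\epsilon,\gamma))\rfloor-7\}$, provided this is at least $5$. The hard models satisfy the three assumptions that EGK invoke for their regret theorem. We do not claim that they are faithful.

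## 7 Conclusion

Under the gap assumptions of EGK, finding the possibly optimal arms costs only logarithmically many samples in the number of variables. For small gaps, in the range of Theorem 3, the worst-case asymptotic price of the unknown graph is $\Theta(dK/\epsilon^2+d^2/(\eta\gamma^2))\log T$. We have not optimized constants or changed the UCB phase, whose arm set can be exponentially large. The optimal dependence on $d$ remains open when the gaps are not exponentially small in $d$.

## A Supplemental Material

We use two forms of the multiplicative Chernoff bound for a binomial variable $S$:
$$\mathbb ES\le\tau/2\ \Rightarrow\ \Pr(S\ge\tau)\le e^{-\tau/6},\qquad \mathbb ES\ge2\tau\ \Rightarrow\ \Pr(S<\tau)\le e^{-\tau/4}. \tag{2}$$

### A.1 Proof of Lemma 1

Replace the equations outside $\mathbf A$ by constants. No mean reward changes, and every remaining dependence is represented in $\mathcal H$. Take an optimal arm that intervenes on a set $\mathbf W\subseteq\mathbf A$. Its territory $\mathbf T_{\mathbf W}$ in $\mathcal H$ is disjoint from $\mathbf W$.

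In $\mathcal H_{\overline{\mathbf W}}$, an ancestor of $Y$ outside the territory has neither a parent nor a bidirected neighbour inside it. Hence the values on $\mathbf I_{\mathbf W}$ are independent of the exogenous variables of the territory. The reward is a function of these two collections, and it is the same function when $\mathbf I_{\mathbf W}$ is set by intervention. The optimal mean is therefore an average of the means of arms on $\mathbf I_{\mathbf W}$, so one of those arms is optimal. ∎

### A.2 Proof of Lemma 2

The sample bound follows from the parameters. Let $h\ge d$, and fix $Z\in\mathbf A$ and $X\notin\{Z,Y\}$. Let $f^s_{XZ}$ be the law of $Z$ when $a_X=s$, $Z$ is free, and all other non-reward variables are set to $1$. If $X\notin\mathsf{Pa}(Z)$, this law does not depend on $s$. If $X\in\mathsf{Pa}(Z)$, Assumption 1 gives $|f^x_{XZ}(z)-f^*_{XZ}(z)|>\epsilon$ for some $x,z$.

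Put $\mathbf N=\mathsf{Pa}(Z)$ in the first case, and $\mathbf N=(\mathsf{Pa}(Z)\cup\mathsf{Pa}(X))\setminus\{X\}$ in the second. In both cases $|\mathbf N|\le2h$, and $\mathbf N$ avoids $X,Z,Y$.

Fix $s,z$. Call a drawn arm *relevant* if $a_X=s$ and $Z$ is free. This has probability $\pi\ge p^2/K$. If a relevant arm sets $\mathbf N$ to $1$, the structural equations show that $Z$ has law $f^s_{XZ}$. Given relevance, the arm fails to set $\mathbf N$ to $1$ with probability at most $2h\cdot2p=1/10$. When it does set $\mathbf N$ to $1$, Chebyshev's inequality bounds the probability of an empirical error above $\epsilon/4$ by $1/8$. So a relevant arm is *inaccurate*, meaning that its frequency is more than $\epsilon/4$ from $f^s_{XZ}(z)$, with probability at most $1/4$.

Let $\xi_j$ be $1$, $-1$ or $0$ according as arm $j$ is relevant and inaccurate, relevant and accurate, or irrelevant. Then
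$$\mathbb E\,3^{\xi_j/2}\le1-\pi(1-\sqrt3/2)\le e^{-\pi/8}.$$
The median is accurate whenever $\sum_j\xi_j<0$. By Markov's inequality, it is inaccurate with probability at most $e^{-J\pi/8}\le\delta/(2n^2K^2)$.

There are at most $2n^2K^2$ choices of $(X,Z,s,z)$. With probability at least $1-\delta$, all these medians are accurate, and the threshold $\epsilon/2$ recovers the parents of every $Z\in\mathbf A$. Following parents backwards from $Y$ then gives the exact candidate. ∎

### A.3 Proof of Lemma 3

Suppose the candidate is exact. Every parent of a monitored node lies outside $\mathbf S$ and differs from $Y$. It is therefore monitored or set to $1$. By induction in topological order, each monitored node is the same function of the exogenous variables under $a$ and $a'$. Hence $D_{\omega,Z}=0$.

Suppose the candidate is not covering. Then some $Z\in\mathbf A\cap\widehat{\mathbf A}$ has a true parent $X\notin\widehat{\mathsf{Pa}}(Z)$. Otherwise, induction backwards from $Y$ would show that the candidate is covering. Since $Z\in\mathbf A$, we have $X\ne Y$, so $(X,Z)$ is an absent pair.

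Condition on a set $\mathbf S$ for which $E_{XZ}$ holds, on $a'$, and on all coordinates of $a$ except $a_X$. By Assumption 1, two of the $K+1$ choices of $a_X$ give laws of $Z$ that are more than $\epsilon$ apart in the maximum norm. At least one of them is more than $\epsilon/2$ from the law under $a'$. ∎

### A.4 Proof of Lemma 4

The sampled test uses $O(hK\lambda\log K/\epsilon^2)$ samples. The exhaustive test uses at most $2(N+M)=O(hK(\lambda+M')/\epsilon^2)$. With $r$ pulls of each arm of a trial, Hoeffding's inequality gives
$$\Pr(|\widehat D_{\omega,Z}-D_{\omega,Z}|>u)\le4Ke^{-ru^2/2}. \tag{3}$$

**Sampled test.** By (3), the error exceeds $\epsilon/4$ with probability at most $1/(8K)$. For an absent pair, the threshold $\tau=J\pi_{XZ}/(4K)$ is at least $6\log(n^2/\delta)$, and the count compared with it is binomial.

For an exact candidate, Lemma 3 shows that every count has mean at most $\tau/2$. By (2) and a union bound over at most $n^2$ pairs, rejection has probability at most $\delta$.

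For a candidate that is not covering, the pair from Lemma 3 has mean count at least
$$J\pi_{XZ}\,\frac{1-1/(8K)}{K+1}\ge2\tau.$$
By (2), acceptance has probability at most $\delta$.

**Exhaustive test.** Fix $Z$ and put $\xi_\omega=\widehat D_{\omega,Z}-D_{\omega,Z}$. From (3),
$$\mathbb E\,e^{n_\omega\xi_\omega^2/4}\le1+\int_1^\infty4Ky^{-2}\,dy=1+4K.$$
Different trials use independent samples, so
$$\Pr\Big(\sum_\omega n_\omega\xi_\omega^2>\theta\Big)\le e^{M'-\theta/4}=\frac{\delta}{n+1}.$$
Thus, with probability at least $1-\delta$, this sum is at most $\theta$ for every $Z$. On that event an exact candidate is accepted.

For a candidate that is not covering, Lemma 3 gives a node $Z$ with
$$\sum_{\omega:Z\in\mathbf F_\omega}n_\omega D_{\omega,Z}^2>\frac{N}{8h(K+1)}\cdot\frac{\epsilon^2}4=4\theta.$$
On the same event, the triangle inequality in the weighted Euclidean norm shows that the empirical sum exceeds $(2\sqrt\theta-\sqrt\theta)^2=\theta$. The test rejects. ∎

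### A.5 Proof of Lemma 5

The algorithm takes $2N$ samples, which gives the sample bound. Fix $X$ before $Z$, both in $\mathbf A$. The candidate is covering, so $X\ne Y$ and $Z\notin\mathsf{An}(X)$.

Let $a^0$ leave $X,Z$ free and set every other non-reward variable to $1$. Let $S_X$ be the support of $X$ under $a^0$; it does not depend on $Z$. By Assumption 3, each element of $S_X$ has probability at least $\eta$, and $|S_X|\le1/\eta$.

For $x\in S_X$, a usable sample in step 2 has $Z$-law $P_{a^0}(\cdot\mid X=x)$. In step 3 it has the $Z$-law of $P_{a^0[X\gets x]}$. If there is no confounder, $X$ and $Z$ use disjoint exogenous variables, so these laws agree. If there is one, Assumption 2 makes them differ by more than $\gamma$ for some $x\in S_X$.

In step 2, a sample is usable with probability at least $\eta p^2(1-p)^{2h}\ge\eta p^2/2$. If usable samples occur for every $x\in S_X$, then $L_X=S_X$. Given this, a sample in step 3 is usable with probability at least $\eta p^2(1-2p)^h\ge\eta p^2/2$.

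Put $\Lambda=\log(6n^2K^2/\delta)$. In either step, (2) shows that fewer than $k$ usable samples occur with probability at most $e^{-k/4}\le e^{-\Lambda}$. By Hoeffding's inequality, a frequency among the first $k$ has error above $\gamma/4$ with probability at most $2e^{-k\gamma^2/8}\le2e^{-\Lambda}$.

There are at most $2n^2K^2$ frequencies. With probability at least $1-\delta$, they all exist and have error at most $\gamma/4$. Every decision within $\mathbf A$ is then correct. ∎

### A.6 Proof of Theorem 2

For the analysis, let steps 1 and 2 run to completion even if they pass the horizon. Put $\lambda=\log(nKT)$ and
$$B=\frac{d^2K}{\epsilon^2}\log\frac{nK}\rho+\frac{dK}{\epsilon^2}\psi(\lambda)+\frac{d^2}{\eta\gamma^2}\lambda.$$
Let $i_0$ be the first index with $2^{i_0}\ge d$. Given the past, each stage $i\ge i_0$ finds and accepts the exact candidate with probability at least $1-\rho-1/T\ge7/8$. Stage $i_0+k$ is therefore reached with probability at most $8^{-k}$.

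**Discovery cost.** Charge each stage for Learn, Certify and a possible call to Latents. Since $2^{i_0}<2d\le2n$, we have $\log(2^{i_0+k}nKT)\le(k+2)\lambda$. Also, $\psi$ is increasing and $\psi(s\lambda)\le s\psi(\lambda)$ for $s\ge1$.

By Lemmas 2, 4 and 5, stage $i_0+k$ costs at most $C4^k(k+2)B$, and stage $i_0-k$ costs at most $C2^{-k}B$. The expected total is $O(B)$.

**Bandit phase.** The probability of ever accepting a candidate that is not covering is at most $\sum_i2^{-i}/T=2/T$. Given a covering candidate, Latents errs within $\mathbf A$ with probability at most $1/T$. Outside these events, $\mathcal H$ contains $\mathcal G[\mathbf A]$. By Lemma 1, the bandit phase then costs at most $\min\{T,H_T(\mathcal A)\}$ in expectation.

Outside the same events, no stage before $i_0$ accepts, because its candidate cannot be covering. So $\mathcal H=\mathcal G[\mathbf A]$ unless stage $i_0$ fails to find and accept the exact candidate. That has probability at most $\rho+1/T$. Altogether,
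$$R_T\le CB+H_T(\mathcal A^*)+\rho\min\{T,H_T(\mathcal A)\}+4.$$

For (a), use $\rho T=1$ and $\psi(\lambda)\le\lambda\log K$. For (b), fix the model and let $T\to\infty$. Then $\rho H_T(\mathcal A)=O(1)$, $\log(nK/\rho)=O(\log\log T)$ and $\psi(\lambda)\le\log T+O(1)$. ∎

### A.7 Proof of Theorem 3

We use two versions of one construction. Version I hides a confounder, and version II hides a directed edge. In each, a base model has many alternatives. Every alternative adds one edge and creates a slightly better arm. Each arm gives substantial information about at most one alternative, and only when it has constant regret.

Put
$$h=\lfloor(d-3)/2\rfloor\ge d/6,\qquad n_0=2h+3\le d,\qquad q=128\eta\le1/2.$$
Let $\kappa=128\gamma$ in version I and $\kappa=128\epsilon$ in version II. The hypotheses give $\epsilon,\gamma\le4^{-h-5}$. Since $n_0\le5\cdot2^{h-1}$,
$$\epsilon,\gamma<\frac1{128n_0^2},\qquad \kappa\le4^{-h}. \tag{4}$$
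A small $\zeta\in(0,1)$ will be fixed in Step 5. Put $\nu=2\zeta h^2(h+1)$, and require $\nu\le1/2$.

#### Step 1: The base model

The $n_0$ *core* nodes are $Q_1,Q_2$, $Z_1,\dots,Z_h$ and $X_0,\dots,X_h$. All other non-reward nodes are isolated and constant. The bidirected edges form two cliques,
$$\{Q_1,Q_2,Z_1,\dots,Z_h\}\quad\text{and}\quad\{X_0,\dots,X_h,Y\}.$$
The directed edges are as follows.

- **Version I:** all forward edges in the order $Q_1,Q_2,Z_1,\dots,Z_h,X_0,X_1,\dots,X_h,Y$.
- **Version II:** all forward edges in the order $Q_1,Q_2,X_1,\dots,X_h,Z_1,\dots,Z_h,X_0,Y$, except the edges $X_j\to Z_j$ for $j\in[h]$.

Of the $K$ symbols, $32$ are *natural*. They encode tuples $(\ell,c,t,m,b)\in\{\pm1\}^4\times\{0,1\}$. One further symbol is called $\bot$, and the other $K-33$ are *spare*. When a coordinate of a non-natural symbol is needed, the symbol is read as $(1,1,1,1,0)$.

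A free core node always shows a natural symbol. Its five coordinates are generated from separate, independent sources of randomness.

- The sign $\ell(V)$ has conditional mean equal to half the average of $\ell$ over the parents of $V$. It is fair at the root $Q_1$.
- Each bidirected edge carries a fair sign. The sign $c(V)$ copies the sign of a uniformly chosen edge among the $h+1$ at $V$. Write $U_i$ for the sign on $X_i\leftrightarrow Y$, and $\overline U$ for the average of $U_0,\dots,U_h$.
- The signs $t(Q_1),t(Q_2)$ come from the latent on $Q_1\leftrightarrow Q_2$. They are fair and have correlation $1-\zeta$. All other signs $t(V)$ are private and fair.
- The sign $m(X_0)$ equals a further fair sign $U^\star$ on $X_0\leftrightarrow Y$. All other signs $m(V)$ are private and fair.
- The bits $b(V)$ are private and Bernoulli$(q)$.

Let $\mathrm{Sp}$ be the fraction of core nodes that show a spare symbol. Let $\mathrm{Ok}=1$ if $\mathrm{Sp}=0$ and every base edge of the form $X_i\to Z_j$ has an endpoint showing $\bot$. Otherwise let $\mathrm{Ok}=0$. Both quantities are determined by the arm. Put
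$$\Phi=\frac1{h^2}\sum_{i,j=1}^hU_i\,c(X_i)\,m(X_i)\,m(Z_j)\,m(Q_1).$$
Given its parents and latents, the reward equals $1$ with probability
$$\frac12+\frac1{24}\Big(\mathrm{Ok}-\mathrm{Sp}+t(Q_1)t(Q_2)+U^\star m(X_0)+\overline U+\Phi\Big)\in\Big[\frac14,\frac34\Big]. \tag{5}$$

#### Step 2: Gaps in the base model

Each summand of $\Phi$ has mean zero. If $X_i$ is set, this is because $U_i$ is independent of the other factors. If $X_i$ is free, the same holds for $m(X_i)$. Also, $\mathbb E\overline U=0$ and $\mathbb E[U^\star m(X_0)]=\mathbf 1\{X_0\text{ free}\}$.

Let $\tau_a=\mathbb E_a[t(Q_1)t(Q_2)]$. It equals $1-\zeta$ if both $Q$-nodes are free, $0$ if exactly one is free, and $\pm1$ if neither is free. Leaving $X_0$ free and setting the other core nodes to $\bot$ is optimal, and
$$24\Delta_a=(1-\mathrm{Ok})+\mathrm{Sp}+(1-\tau_a)+\mathbf 1\{X_0\text{ set}\}. \tag{6}$$
In particular, every arm that leaves $Q_1$ free has gap at least $\zeta/24$.

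By (6), an arm with $0<\Delta_a<1/24$ has $\mathrm{Ok}=1$ and leaves $Q_1$ free. We show that no POMIS arm has both properties. All core nodes are parents of $Y$, so the free core nodes of a POMIS arm are exactly those in its territory. The territory can enter the clique of $Q_1$ only along a directed edge $X_i\to Z_j$ with both endpoints free. Such an edge forces $\mathrm{Ok}=0$.

Hence every suboptimal POMIS arm has gap at least $1/24$. There are at most $(K+1)^{n_0}$ POMIS arms, which proves item 1.

#### Step 3: The alternatives

We use a device that lets a node respond only when its predecessors are set. To equip $Z_j$ with a *gate*, put a new fair sign on each edge $Z_l\leftrightarrow Z_j$ with $l<j$, and let a free $Z_l$ use that sign as $t(Z_l)$. The gate is open if every displayed $t(Z_l)$, $l<j$, differs from the sign on its edge.

If one of these predecessors is free, the gate is closed. If all are set, to any values, their new signs are not displayed, and the gate is open with probability $2^{1-j}$. In version I we define a gate at $X_i$ in the same way, using $X_0,\dots,X_{i-1}$. When all of them are set, it is open with probability $2^{-i}$.

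**Version I.** There are $L=h^2$ alternatives $e=(i,j)\in[h]^2$. Add $Z_j\leftrightarrow X_i$, carrying a Bernoulli$(q)$ bit $b^\star$, and put gates at both endpoints. Make two changes.

- If the gate at $Z_j$ is open, let $b(Z_j)=b^\star$.
- If the gate at $X_i$ is open, give $t(X_i)$ the conditional mean $2^{i+j-1}\kappa(b^\star-q)$.

An arm *exposes* $e$ if $Z_j$ is the first free node among $Z_1,\dots,Z_h$ and $X_i$ is the first free node among $X_0,\dots,X_h$. Put $\xi_e=\kappa(b(Z_j)-q)\,t(X_i)$.

**Version II.** There are $L=h(K-33)$ alternatives $e=(j,x)$, with $j\in[h]$ and $x$ spare. Write $i=j$. Add $X_j\to Z_j$ and put a gate at $Z_j$. If the gate is open and $X_j=x$, give $t(Z_j)$ the conditional mean $2^{j-1}\kappa$. An arm exposes $e$ if $Z_j$ is the first free node among $Z_1,\dots,Z_h$ and $X_j$ is set to $x$. Put $\xi_e=\kappa\,t(Z_j)$.

When the stated conditions fail, the base rule applies. By (4), all the prescribed means lie in $[-1,1]$.

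**The better arm.** In both versions, put a new fair sign $U'$ on $Q_1\leftrightarrow Z_j$. Let $m(Q_1)=U'$, and give $m(Z_j)$ the conditional mean $\nu U'U''$. In version I, $U''$ is a fair sign on the added confounder, and $m(X_i)=U''$. In version II, $U''$ is the displayed sign $m(X_j)$, read along the added edge.

The rules for $\ell$, $c$ and $Y$ are unchanged and refer only to base edges. Every latent has two children, and every in-degree is at most $n_0$.

**Likelihood ratio.** Write $P_a$ and $P_a^e$ for the base and alternative laws. Let $\chi_a$ indicate that $Q_1$ and $Z_j$ are free and, in version I, that $X_i$ is also free. Then
$$\frac{dP_a^e}{dP_a}=\big(1+\xi_e\mathbf 1\{a\text{ exposes }e\}\big)\big(1+\chi_a\nu\,m(X_i)m(Z_j)m(Q_1)\big). \tag{7}$$

To verify this, observe that the collections $\ell$, $c$, $(t,b)$ and $m$ remain independent. The first factor comes from $(t,b)$. In version II it follows by averaging over the gate. In version I, the bit $b(Z_j)$ of a free $Z_j$ is still Bernoulli$(q)$, and under an exposing arm
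$$\mathbb E[b^\star-q\mid b(Z_j)]=2^{1-j}(b(Z_j)-q).$$
Averaging over the gate at $X_i$ gives $t(X_i)$ the conditional mean $\kappa(b(Z_j)-q)$. Under any other arm, $X_i$ is set, or its gate is closed, or $b^\star$ is independent of all other displayed values. In each case the base law results.

The second factor comes from $m$, by averaging over whichever of $U',U''$ is not displayed. Finally, the reward uses only displayed values and the latents $U^\star,U_0,\dots,U_h$. Their conditional law given the non-reward observations is unchanged, so the reward contributes no factor.

**Mean rewards.** In (5), only the $(i,j)$ summand of $\Phi$ can change its mean. We have $\mathbb E[U_ic(X_i)]=\mathbf 1\{X_i\text{ free}\}/(h+1)$. By (7) and the choice of $\nu$,
$$\mu_a^e=\mu_a+\frac{2\zeta}{24}\,\mathbf 1\{X_i,Z_j,Q_1\text{ free}\}. \tag{8}$$
Consider the arm that leaves $X_0,X_i,Z_j,Q_1,Q_2$ free and sets the other core nodes to $\bot$. Its base gap is $\zeta/24$, so in alternative $e$ it exceeds the base optimum by $\zeta/24$. Consequently, every arm that sets $Q_1$ has gap at least $\zeta/24$ in alternative $e$.

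#### Step 4: All these models belong to $\mathfrak M$

Prescribing one sign of a free core node selects $16$ natural symbols. A change of $u$ in the probability of that sign therefore changes the probability of some symbol by at least $u/16$.

**Assumption 1.** Let $V'$ have a directed path of free nodes to a core node $V$ in the base graph. The omitted forward edges form a matching, so there is such a path of length at most two. The means of $\ell$ obey linear equations with nonnegative weights, and each base edge into a core node has weight at least $1/(2n_0)$. Changing an imposed $\ell(V')$ from $-1$ to $1$ thus raises $\Pr(\ell(V)=1)$ by at least $(2n_0)^{-2}$. One of these two interventions differs from leaving $V'$ free by at least $1/(128n_0^2)>\epsilon$ at some symbol. This holds in all the models.

For the target $Y$, compare setting a core node to $\bot$ with setting it to a spare symbol. By (6) and (8), the means differ by at least $1/(24n_0)$. One of them differs from the mean with that node free by at least $1/(48n_0)>\epsilon$.

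One case remains, in version II. Any free node between $X_l$ and $Z_l$ in the order already gives a base path between them. So the added edge creates a new ancestor relation only for $(X_j,Z_j)$, and only when all nodes between them are set. Setting $X_j=x$ then exposes the alternative and changes $\Pr(t(Z_j)=1)$ by $\kappa/2$. Some symbol changes by at least $\kappa/32>\epsilon$.

**Assumption 2.** Every confounded pair is also joined by a directed edge $V'\to V$, so only this order needs checking.

For a base confounder between core nodes, condition on a natural symbol with $c(V')=1$. Then $c(V)$ has mean $(h+1)^{-2}$, whereas imposing that symbol gives mean zero. Some symbol changes by at least $1/(32(h+1)^2)>\gamma$.

For $X_l\leftrightarrow Y$, all other core nodes are set, and (7) shows that every model has the base law. The first three terms in the bracket of (5) are the same whether a natural symbol of $X_l$ is observed or imposed. The last three have mean zero when it is imposed. Conditionally on observing $c(X_l)=1$, their sum has mean at least $(h+1)^{-2}$. Some symbol therefore gives a difference of at least $1/(24(h+1)^2)>\gamma$.

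For the added confounder in version I, every arm in Assumption 2 exposes it. Observing a symbol with $b(Z_j)=1$, rather than imposing it, changes $\Pr(t(X_i)=1)$ by $\kappa(1-q)/2\ge\kappa/4$. Some symbol changes by at least $\kappa/64>\gamma$.

**Assumption 3.** In the base model, a free core node shows each natural symbol with probability at least $\frac14\cdot\frac18\cdot q$, and it shows no other symbol. The ratio (7) is at least $1/4$. Every natural symbol therefore has probability at least $q/128=\eta$ in every model. Both reward values have probability at least $1/4$.

#### Step 5: Change of measure

For $|u|\le1/2$ we have $-\log(1+u)\le-u+u^2$. Both perturbations in (7) have mean zero under $P_a$. Hence
$$\mathrm{KL}(P_a\|P_a^e)\le\iota\,\mathbf 1\{a\text{ exposes }e\}+\nu^2\,\mathbf 1\{Q_1\text{ free}\},$$
where $\iota=\kappa^2q$ in version I and $\iota=\kappa^2$ in version II.

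An arm exposes at most one alternative. An exposing arm sets $X_0$ in version I and uses a spare symbol in version II. By (6), its base gap is at least $1/24$. An arm with $Q_1$ free has base gap at least $\zeta/24$.

Since $\nu$ is proportional to $\zeta$, we can fix $\zeta$ so small that $\nu\le1/2$ and $L\nu^2\le\iota\zeta$. Then every arm satisfies
$$\sum_e\mathrm{KL}(P_a\|P_a^e)\le48\,\iota\,\Delta_a.$$

Let $\mathbb P$ and $\mathbb P^e$ be the laws of the $T$-round history, with regrets $R_T$ and $R_T^e$. Let $N_a$ be the number of pulls of $a$. The divergence decomposition states that $\mathrm{KL}(\mathbb P\|\mathbb P^e)=\sum_a\mathbb E[N_a]\,\mathrm{KL}(P_a\|P_a^e)$ (Lattimore and Szepesvári, 2020, Lemma 15.1). Thus
$$\sum_e\mathrm{KL}(\mathbb P\|\mathbb P^e)\le48\,\iota\,R_T. \tag{9}$$

Let $E$ be the event that $Q_1$ is free in at least $T/2$ rounds. The Bretagnolle–Huber inequality (ibid., Theorem 14.2) gives $\mathbb P(E)+\mathbb P^e(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P^e)}$. With the gaps from Steps 2 and 3,
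$$R_T+R_T^e\ge\frac{\zeta T}{48}\big(\mathbb P(E)+\mathbb P^e(E^c)\big)\ge\frac{\zeta T}{96}\,e^{-\mathrm{KL}(\mathbb P\|\mathbb P^e)}.$$
The left side is $O(T^\beta)$, so each of the $L$ divergences is at least $(1-\beta)\log T-O(1)$. By (9),
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\frac{(1-\beta)L}{48\,\iota}.$$

The ratio $L/\iota$ equals $h^2/(128^3\eta\gamma^2)$ in version I and $h(K-33)/(128^2\epsilon^2)$ in version II. Let $\mathcal M_0$ be the base model of the version with the larger ratio. Since $h\ge d/6$ and $K-33\ge K/34$, item 2 follows. ∎
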